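# The Query Complexity of Learning Unions of Rectangles with Disjoint Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic learning, with equivalence queries only, of unions of $k\ge2$ rectangles over $\{0,\dots,n-1\}^d$ whose projections on some unknown dimension are pairwise disjoint. Chen and Homer learned this class with $O(k^2d^3\log^3 n)$ queries and hypotheses of about $k\log n$ rectangles. We prove three results about hypotheses of $s$ rectangles.

(1) For $k\le s\le 2k$ and $k\le n$, a polynomial time algorithm uses $O(k^2d^3\log n/(s-k+1))$ queries.

(2) For $s<3k/2$, $d\ge3$ and $n$ sufficiently large, this is optimal within a factor $O(\log d)$, whatever the running time. In particular, learning two disjoint rectangles by unions of two rectangles takes $d^3\log n$ queries, up to that factor. The previous bound was $O(d^5\log^2n)$.

(3) The exponent 3 of $d$ cannot be lowered even with hypotheses of the size used by Chen and Homer.

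## 1 Introduction

We determine, up to a logarithmic factor in the dimension, how far two of the learning algorithms of Chen and Homer [CH] can be improved.

For integers $a,b$, let $[a,b]$ be the set of integers from $a$ to $b$. A *rectangle* in $[0,n-1]^d$ is a product of $d$ such intervals, called its *sides*, and may be empty. As in [CH], $DDU(e,k,d,n)$ is the class of unions of $k$ rectangles whose $e$-th sides are pairwise disjoint, and
$$DDU(k,d,n)=\bigcup_{e=1}^d DDU(e,k,d,n).$$
For $k=2$ this is the class of all unions of two disjoint rectangles.

Using a bounded form of the finite injury method, Chen and Homer learn $DDU(2,d,n)$ with $O(d^5\log^2 n)$ queries and hypotheses of two rectangles. For $k\ge 3$ they learn $DDU(k,d,n)$ with $O(k^2d^3\log^3n)$ queries and hypotheses of $(k-1)(\log n+1)$ rectangles [CH, Corollaries 4.3 and 5.2].

Two factors in these bounds look like artifacts of the method. One factor $k$ appears because searches are undone after an injury and then repeated. One factor $d$ appears because every dimension is tried in turn, although $\log d$ bits suffice to name the right one. We show that a learner whose hypotheses have $k$ rectangles must pay both.

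For a single rectangle learned by rectangles, Chen and Maass [CM] proved the upper bound $O(d^2\log n)$ and Auer [AU] proved the lower bound $\Omega(d^2\log n/\log d)$. Chen and Ameur [CA] learn two rectangles in the plane properly with $O(\log^2n)$ queries. With membership queries, Chen [C] learns two rectangles properly with $O(d\log n)$ queries, and Beimel and Kushilevitz [BK] learn arbitrary disjoint unions in polynomial time. The algorithms of [BGGM] and [MW] treat fixed dimension and use richer hypotheses. Black, Mazumdar, Saha and So [BMSS] recently studied disjoint boxes in a different model, with label queries on a given point set.

General upper bounds in terms of the strong consistency dimension are due to Balcázar, Castro, Guijarro and Simon [BCGS] and to Hanneke, Livni and Moran [HLM]. They do not address running time, and they need not be tight for a particular class. We know of no earlier lower bound for $DDU(k,d,n)$ that exceeds the cost of $k$ separate rectangles.

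Let $Q(k,s,d,n)$ be the number of counterexamples needed to learn $DDU(k,d,n)$ deterministically with unions of at most $s$ arbitrary rectangles as hypotheses. Sections 3 to 7 show that
$$\Omega\!\left(\frac{k^2d^3\log n}{(s-k+1)\log d}\right)\ \le\ Q(k,s,d,n)\ \le\ O\!\left(\frac{k^2d^3\log n}{s-k+1}\right)$$
whenever $2\le k\le s<3k/2$, $d\ge3$ and $n\ge (kd)^2\,3^k$.

The upper bound is attained in polynomial time, and for $s=k$ the algorithm is proper. If $n$ is only a sufficiently large polynomial in $kd$, the lower bound still holds with $k^{2-\varepsilon}$ in place of $k^2$. If the dimension $e$ is known, both bounds hold with $d^2$ in place of $d^3$. The factor $\log d$ between the bounds is the same as that between [CM] and [AU].

For fixed $d\geq 3$ and large $n$, the complexity in this range is therefore $\Theta(k^2\log n/(s-k+1))$. It falls from quadratic to linear in $k$ as the learner is given spare rectangles.

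Section 8 treats larger hypotheses. With $2k$ rectangles, $O(kd^3\log n)$ queries suffice, and with $2kd$ rectangles, $O(kd^2\log n)$ suffice. With the hypothesis size of [CH], however, no bound of the form $f(k)\,d^{3-\varepsilon}\log^{O(1)}n$ is possible.

## 2 The Learning Model

We use Angluin's model [A]. The learner proposes a hypothesis $H$. Unless $H$ equals the target, the learner is shown a point of the target outside $H$ (a PCE) or a point of $H$ outside the target (an NCE). Learners are deterministic, and we count counterexamples in the worst case. We write $Q_1(k,s,d,n)$ for the analogue of $Q(k,s,d,n)$ for the class $DDU(1,k,d,n)$.

An *adversary of length $L$* answers any $L$ successive hypotheses with labeled points. Each hypothesis misclassifies the point that answers it, and some concept in the class agrees with all the labels. Such an adversary forces every learner to receive $L$ counterexamples on some target.

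Throughout, $n\ge2$, logarithms are to base 2, and vectors are compared coordinatewise. Empty rectangles in a hypothesis are ignored.

## 3 Credit Assignment by Weights

**Theorem 3.1.** *Let $k\le s$ and $k\le n$. The class $DDU(e,k,d,n)$ can be learned in time $\mathrm{poly}(s,d,\log n)$, with hypotheses in $DDU(e,s,d,n)$, using $O(ksd^2\log n/(s-k+1))$ PCEs and $O(ksd\log n/(s-k+1))$ NCEs.*

**Corollary 3.2.** *Let $k\le s$ and $k\le n$. The class $DDU(k,d,n)$ can be learned in polynomial time*

*(i) with $O(ksd^3\log n/(s-k+1))$ queries and hypotheses in $DDU(s,d,n)$;*

*(ii) for each $t\in[1,d]$, with $O(kd^3\log n/t)$ queries and hypotheses of $2kt$ rectangles.*

**Proof of Corollary 3.2.** The algorithm below maintains a number $Z$. For any target, $Z$ falls below 1 if either bound of Theorem 3.1 is exceeded. For a target in $DDU(e,k,d,n)$ it never falls below 1. Take one copy of the algorithm for each $e$, and abandon a copy when its $Z$ is less than 1.

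For (i), run the copies one after another. For (ii), put $s=2k$ and run the copies in batches of $t$, proposing the union of the hypotheses in the batch. A PCE serves every running copy, and an NCE serves at least one. The total is $\lceil d/t\rceil\cdot O(kd^2\log n)+d\cdot O(kd\log n)$. □

**Proof of Theorem 3.1.** We combine a halving argument, as in [BCGS], with the multiplicative updates of Littlestone [L]. As in [CM], an NCE is charged to every face that might be responsible for it. As in [MW], equal weights are stored together.

A *face* is a pair $\varphi=(f,\pm)$ with $f\in[1,d]$. Put $x_{(f,+)}=x_f$ and $x_{(f,-)}=n-1-x_f$. Every rectangle has the form
$$R(c)=\{x: x_\varphi\le c_\varphi\text{ for all }\varphi\},\qquad c\in[0,n-1]^{2d}.$$
A *description* is a partition $\pi$ of $[0,n-1]$ into $k$ nonempty intervals, with a vector $c^I$ for each $I\in\pi$. It describes the concept $\bigcup_{I\in\pi}\{x\in R(c^I):x_e\in I\}$. Every concept of the class has a description.

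For each interval $I$ we keep a number $\lambda_I$ and functions $w_{I,\varphi}$ on $[0,n-1]$, all initially 1. The weight of a description is
$$\prod_{I\in\pi}\Big(\lambda_I\prod_\varphi w_{I,\varphi}(c^I_\varphi)\Big).$$
Let $Z$ be the total weight. Initially $Z\le n^{3kd}$.

Probabilities refer to a description drawn in proportion to its weight. Given $\pi$, the entries $c^I_\varphi$ are independent. For an interval $J$, let $E_J$ be the event that $J$ lies inside one interval of $\pi$, and denote that interval by $I(J)$. Put $\delta=(s-k+1)/s$.

**Learning Algorithm LW(e).** Each stage has four steps.

1. Partition $[0,n-1]$ from left to right into intervals $J$. Make each as long as possible, subject to the following condition: the expected number of pairs $\{a,a+1\}\subseteq J$ separated by $\pi$ is at most $(k-1)/s$.
2. Let $b^J_\varphi$ be the least $b$ with $\Pr[c^{I(J)}_\varphi\le b\mid E_J]\ge 1/(16d)$. Propose $\bigcup_J\{x\in R(b^J):x_e\in J\}$.
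3. On a PCE $x$, set $w_{I,\varphi}(a)=0$ for all $I\ni x_e$, all $\varphi$ and all $a<x_\varphi$.
4. On an NCE $x$ with $x_e\in J$, consider each $I\supseteq J$ none of whose functions is identically zero. Let $p_{I,\varphi}$ be the fraction of the mass of $w_{I,\varphi}$ on values $a<x_\varphi$. If $\sum_\varphi p_{I,\varphi}\le1/4$, halve $\lambda_I$, and double $w_{I,\varphi}(a)$ for all $\varphi$ and all $a<x_\varphi$.

**Claim 3.3.** *Step 1 produces at most $s$ intervals, and each has $\Pr[E_J]\ge\delta$.*

**Proof.** Every $\pi$ separates exactly $k-1$ pairs. Each interval but the last, together with the pair that follows it, accounts for more than $(k-1)/s$ of them in expectation. So there are fewer than $s$ such intervals. Markov's inequality gives $\Pr[E_J]\ge1-(k-1)/s=\delta$. □

**Claim 3.4.** *The weight of a description of the target never decreases.*

**Proof.** Only its interval $I\ni x_e$ can be affected. For a PCE, $c^I_\varphi\ge x_\varphi$ for all $\varphi$, so nothing changes. For an NCE, $c^I_\varphi<x_\varphi$ for some $\varphi$, so a halving is accompanied by at least one doubling. □

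**Claim 3.5.** *Whatever the target, a PCE multiplies $Z$ by at most $1-\delta/(16d)$, and an NCE multiplies it by at most $1-\delta/6$.*

**Proof.** Let $x_e\in J$. A PCE has $x_\varphi>b^J_\varphi$ for some $\varphi$. Step 3 gives weight zero to every description that satisfies $E_J$ and $c^{I(J)}_\varphi\le b^J_\varphi$. These descriptions have probability at least $\delta/(16d)$.

An NCE has $x_\varphi\le b^J_\varphi$ for all $\varphi$. By the minimality of $b^J_\varphi$,
$$\mathbb E\Big[\sum_\varphi p_{I(J),\varphi}\ \Big|\ E_J\Big]=\sum_\varphi\Pr\big[c^{I(J)}_\varphi<x_\varphi\mid E_J\big]\le\frac{2d}{16d}=\frac18 .$$
So with probability at least $\delta/2$, the partition $\pi$ contains an interval $I$ that is updated in step 4. It contains at most one. The total weight of the descriptions with such a partition is multiplied by
$$\tfrac12\prod_\varphi(1+p_{I,\varphi})\le\tfrac12\exp(1/4)<\tfrac23.$$
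Other partitions are unaffected. □

By Claim 3.4, $Z\ge1$ at all times when the target is in the class. Claim 3.5 now gives both query bounds.

It remains to bound the time. Specify an interval by two of the $n+1$ positions between or beside the elements of $[0,n-1]$. The updates distinguish intervals only through the conditions $I\ni x_e$ and $I\supseteq J$ and through their current weights. Hence after $T$ stages the positions fall into $O(T)$ consecutive ranges, and the data of $I$ depend only on the ranges containing its two ends. Each $w_{I,\varphi}$ is a step function with $O(T)$ steps, and all stored weights have $O(T)$ bits.

We compute $Z$ by dynamic programming from left to right, recording the last range that contains a cut of $\pi$ and the number of cuts so far. Placing $j\ge1$ cuts in a range with $N$ available positions contributes $\binom Nj\mu^{j-1}$, where $\mu$ is the common total mass of an interval with both ends in that range. Each probability or expectation in steps 1 and 2 is computed in the same way after adding $O(1)$ range boundaries. The ends of the intervals $J$ and the numbers $b^J_\varphi$ are found by binary search. □

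## 4 One Rectangle

Our adversaries use the difficulty of one rectangle as a component. The case $q=1$ of the next lemma amounts to Auer's bound [AU]. We include a proof because we need this particular form.

For a point $N$ and a set $F$ of coordinates, let $N|_F$ agree with $N$ on $F$ and be 0 elsewhere.

**Lemma 4.1.** *Let $q\geq 1$, $D\ge4q$ and $M\ge D^2$. There is a procedure that runs for $\lceil D^2\log M/(32q\log 2D)\rceil$ rounds as follows. In each round it announces a corner $N\in[0,M-1]^D$ and is then given a set $F$ of at most $q$ coordinates. At the end there is $c\in[0,M-1]^D$ such that $N\not\le c$ and $N|_F\le c$ for every round.*

**Proof.** Keep an interval $W_f$ for each coordinate, initially $[0,M-1]$. Call $f$ *active* if $|W_f|\ge\sqrt M$. While at least $D/2$ coordinates are active, run the following phase.

For active $f$, let $L_f$ consist of the lowest $\lceil |W_f|/D\rceil\le2|W_f|/D$ elements of $W_f$, and put $N_f=\min(W_f\setminus L_f)$. For the other coordinates put $N_f=0$. Announce $N$ for $\lfloor D/(4q)\rfloor\geq D/(8q)$ rounds.

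At most $D/4$ coordinates are named in these rounds, so some active $f^*$ is not named. Replace $W_{f^*}$ by $L_{f^*}$, and replace $W_f$ by $W_f\setminus L_f$ for each named active $f$. Every $c\in\prod_f W_f$ now meets the conditions for these rounds.

A phase lowers $\sum_f\log|W_f|$ by at most $\log D-\frac D4\log(1-2/D)\le\log 2D$. The sum must fall by $\frac D4\log M$ before fewer than $D/2$ coordinates are active. So there are at least $D\log M/(4\log 2D)$ phases. □

**Corollary 4.2.** *Let $D\ge1$ and $M\ge\max(2,D^2)$. The class of sets $\{y:y\le c\}$, $c\in[0,M-1]^D$, has an adversary of length $\Omega(D^2\log M/\log 2D)$ against unions of ten rectangles.*

**Proof.** If $D\ge40$, use Lemma 4.1 with $q=10$. If the hypothesis contains $N$, return $N$ as an NCE and take $F=\emptyset$. Otherwise choose, for each rectangle, a coordinate $f$ whose side misses $N_f$. Let $F$ be the set of these coordinates and return $N|_F$ as a PCE.

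If $D<40$, repeatedly bisect the possible values of $c_1$ by a point $(a,0,\dots,0)$, and label that point against the hypothesis. This gives length $\lfloor\log M\rfloor$. □

We call one run of this adversary a *task*.

## 5 Forcing Injuries

We want to make a learner with $\ell$ rectangles complete about $\ell^2/2$ tasks. Suppose it must cover $\ell+1$ points in a row. Then some rectangle covers two consecutive points, and we attach a task to each way of doing this.

When the learner finishes a task, we reveal that those two points do not belong to one rectangle. Only the task finished last escapes this injury. We then choose new points and repeat with the other $\ell-1$ rectangles. A recursive form of this scheme needs far fewer positions on the line.

In this section intervals are real. Place $\ell$ *cells* at $1,\dots,\ell$. For $1\le i<\ell$, *zone* $i$ is the open interval $(i,i+1)$. A *fence* consists of a point $p_i$ in each zone $i$ and two fixed outer points $p_0\le1$ and $p_\ell\ge\ell$. The *link* of cell $i$ is the pair $(p_{i-1},p_i)$.

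A *schedule* may move the inner fence points, permanently *forbid* links, and start tasks. A task belongs to a cell and to the link which that cell has when the task starts. The schedule does not control the order in which running tasks finish.

*Thresholds* are points $t_i$ in zone $i$, together with $t_0=-\infty$ and $t_\ell=+\infty$. They *cover* a link $(a,b)$ of cell $i$ if $t_{i-1}<a$ and $b<t_i$. An open interval is *triadic* if its ends are consecutive multiples of a power of $1/3$.

**Lemma 5.1.** *For all integers $m\ge1$ and $h\ge0$ there is a schedule $S_h$ on $m^h$ cells with the following properties, in whatever order the tasks finish.*

*(i) Until it ends, the current link of every cell is forbidden or has a running task.*

*(ii) It ends when exactly $(m(m+1)/2)^h$ tasks have finished.*

*(iii) A cell receives at most $m^h$ tasks. It receives a new one only after the links of all its earlier tasks have been forbidden.*

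*(iv) At the end each zone has an open subinterval, its window, such that thresholds chosen in the windows cover no forbidden link.*

*(v) All inner fence points are multiples of $3^{-mh}$. The final windows are triadic and have length at least $3^{-mh}$.*

**Proof.** The schedule $S_0$ starts one task and ends when that task finishes.

For $h\ge1$, divide the cells into $m$ consecutive *blocks* of $m^{h-1}$ cells. Initially the window of each zone is the whole zone, and no block is *retired*. The schedule has $m$ phases, each with three steps.

1. In every zone between two blocks or inside a retired block, put the fence point at the left end of the middle third of the window. Forbid the resulting links of all cells in retired blocks.
2. In every other block start a new copy of $S_{h-1}$. Its zones are rescaled to the middle thirds of the current windows, and its outer points are the two fence points bordering the block. When a copy ends while another is still running, forbid every link that its cells have had in this phase.
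3. When the last copy ends, retire its block $B$. The zones inside $B$ take the windows produced by that copy. Every zone to the left of $B$ takes the left third of its window. Every zone to the right of $B$ takes the right third.

Property (i) follows by induction. The phases run $m,m-1,\dots,1$ copies to their ends, which gives (ii). A block receives at most $m$ copies, and it receives another only if all links of its previous copy were forbidden. This gives (iii).

For (iv), windows only shrink, so it suffices to check the links forbidden in a phase against the windows at the end of that phase. Every inner fence point used in the phase lies in the closed middle third of the old window. There are three cases.

- For a link $(a,b)$ of a cell $i$ to the left of $B$, the threshold $t_i$ lies in the left third, so $t_i<b$.
- For a link $(a,b)$ of a cell $i$ to the right of $B$, the threshold $t_{i-1}$ lies in the right third, so $t_{i-1}>a$.
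- Inside $B$, the only links forbidden in this phase were forbidden by its copy of $S_{h-1}$. By induction they are not covered, even if the thresholds bordering $B$ are taken to be infinite.

For (v), all windows are triadic. At the start of phase $j\le m$, a window not inside a retired block has length $3^{-(j-1)}$. A window inside a retired block has length at least $3^{-(j-1)-m(h-1)}$. By induction, the fence points and the new window ends of phase $j$ are multiples of $3^{-j-m(h-1)}$. □

## 6 From One Rectangle to k Rectangles

**Theorem 6.1.** *There is an absolute constant $\gamma>0$ with the following property. If $k,h\ge1$, $d\ge3$, $k\le s\le5k$ and $n\ge(kd)^2\,3^{hk^{1/h}}$, then*
$$Q_1(k,s,d,n)\ \ge\ \frac{\gamma}{4^h}\cdot\frac{k^2d^2\log n}{(s-k+1)\log d}.$$
*The bound is given by an adversary all of whose targets contain the origin.*

**Proof.** Put
$$r=s-k,\qquad g=\min(2r+1,k),\qquad m=\lfloor(k/g)^{1/h}\rfloor,\qquad \ell=m^h .$$
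Also put $D=d-2$ and $M=\lfloor n/k\rfloor$. Then $M\ge\max(D^2,\sqrt n)$, so a task on $[0,M-1]^D$ has length $v=\Omega(d^2\log n/\log d)$.

Write points as $(a,b,y)$ with $y\in[0,n-1]^D$. A rectangle is *over* $(a,b)$ if it contains some point $(a,b,y)$.

Place $k$ cells at $\alpha_i=i\cdot3^{mh}\le n-1$, for $i\in[1,k]$. A target is specified by half-integers $t_i$ between $\alpha_i$ and $\alpha_{i+1}$, for $i<k$, and by vectors $c_1,\dots,c_k\in[0,n-1]^D$. The $t_i$ divide $[0,n-1]$ into intervals $I_i\ni\alpha_i$, and the target is
$$\bigcup_{i=1}^k I_i\times I_i\times\{y:y\le c_i\}.$$
Every such target belongs to $DDU(1,k,d,n)$. It contains every point $(a,a,0)$ and no point $(\alpha_i,\alpha_{i+1},y)$.

Form $g$ disjoint *groups* of $\ell$ consecutive cells. On each group run the schedule $S_h$, scaled by $3^{mh}$, with the positions of the group's first and last cells as outer points. All fence points are integers by Lemma 5.1(v).

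Number the tasks of a cell $j=0,1,\dots$, and play task $j$ in the cube $[jM,(j+1)M-1]^D$. These cubes lie in the domain by Lemma 5.1(iii).

The adversary first tries two rules.

**Rule 1.** If a rectangle of the hypothesis is over some $(\alpha_i,\alpha_{i+1})$, return one of its points $(\alpha_i,\alpha_{i+1},y)$ as an NCE.

**Rule 2.** If the hypothesis misses some point $(a,a,0)$, return that point as a PCE.

Let $\mathcal R_i$ be the set of rectangles of the hypothesis over $(\alpha_i,\alpha_i)$. Call cell $i$ *exposed* if $1\le|\mathcal R_i|\le10$ and every member of $\mathcal R_i$ is over the current link of cell $i$.

**Claim 6.2.** *If neither rule applies, more than half of the groups contain an exposed cell.*

**Proof.** The sets $\mathcal R_i$ are nonempty by Rule 2 and pairwise disjoint by Rule 1.

Suppose $g=k$. Then $\ell=1$, and the link of cell $i$ is $(\alpha_i,\alpha_i)$. At most $5k/11$ cells have $|\mathcal R_i|>10$, and all other cells are exposed.

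Now suppose $g=2r+1$. *Attach* a rectangle to a group if it is over some $(a,a)$ with $a$ between the group's first and last cells, inclusive. By Rule 1, such a rectangle is attached to no other group and belongs to no $\mathcal R_i$ outside the group. Each of the $k$ cells needs its own rectangle, so at most $r$ groups have more than $\ell$ attached rectangles.

Consider any of the remaining groups, of which there are at least $r+1$, and renumber its cells $1,\dots,\ell$. Its attached rectangles are $R_1,\dots,R_\ell$, where $\mathcal R_i=\{R_i\}$. For each inner fence point $p_i$, some attached rectangle is over $(p_i,p_i)$, by Rule 2. By Rule 1 it is $R_i$ or $R_{i+1}$.

Let $i\ge1$ be least such that $R_i$ is over $(p_i,p_i)$. It exists because $p_\ell=\alpha_\ell$. Then $R_i$ is also over $(p_{i-1},p_{i-1})$, either by minimality or because $p_0=\alpha_1$. Hence $R_i$ is over $(p_{i-1},p_i)$, and cell $i$ is exposed. □

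While at most half of the schedules have ended, Claim 6.2 supplies an exposed cell $i$ whose schedule is still running. Let $(a,b)$ be its link. By Lemma 5.1(i), one of the following rules applies.

**Rule 3.** If the link is forbidden, return as an NCE a point $(a,b,y)$ of a member of $\mathcal R_i$.

**Rule 4.** Otherwise the link has a running task. Project the members of $\mathcal R_i$ onto the last $D$ coordinates, intersect them with the task's cube, and give their union to the task. If the task returns a PCE $y$, return the PCE $(\alpha_i,\alpha_i,y)$. If it returns an NCE $y$, return the NCE $(a,b,y)$.

Since cell $i$ is exposed, the hypothesis misclassifies the returned point.

**Claim 6.3.** *At any time, some target agrees with all the answers.*

**Proof.** Complete all schedules by giving arbitrary hypotheses to their tasks. This only adds constraints. Inside each group choose half-integer thresholds in the final windows, which is possible by Lemma 5.1(v). Choose the other thresholds arbitrarily. Let $c_i$ be a vector in the cube of the last task of cell $i$ that agrees with that task. If the cell had no task, let $c_i=0$.

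Rules 1 and 2 agree with every target.

Next consider a PCE $(\alpha_i,\alpha_i,y)$ from Rule 4. If it came from the last task of the cell, then $y\le c_i$ by the choice of $c_i$. If it came from an earlier task, then $y$ lies in a lower cube, and again $y\le c_i$.

Finally, an NCE $(a,b,y)$ from Rule 3 or 4 has $a\le\alpha_i\le b$. It lies in the target only if the thresholds cover $(a,b)$ and $y\le c_i$. If the link has been forbidden, the first condition fails by Lemma 5.1(iv). Otherwise, by Lemma 5.1(iii), the NCE came from the last task of the cell, and the second condition fails. □

Each answer advances at most one task by one step. By Lemma 5.1(ii), the number of answers given before more than half of the schedules have ended is at least
$$\frac g2\left(\frac{m(m+1)}2\right)^h v\ \ge\ \frac g2\cdot\frac{(m+1)^{2h}}{4^h}\,v\ \ge\ \frac{k^2v}{2\cdot4^h g}\ \ge\ \frac{k^2v}{4^{h+1}(r+1)} .$$
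This proves the theorem. □

## 7 The Cost of an Unknown Dimension

We now force the learner to repeat the whole process of Section 6 in half of the dimensions. The main point is that its hypothesis need not commit to a dimension, since its rectangles are arbitrary.

**Theorem 7.1.** *There is an absolute constant $\gamma'>0$ with the following property. If $k\ge2$, $h\ge1$, $d\ge3$, $k\le s<3k/2$ and $n\ge(kd)^2\,3^{hk^{1/h}}$, then*
$$Q(k,s,d,n)\ \ge\ \frac{\gamma'}{4^h}\cdot\frac{k^2d^3\log n}{(s-k+1)\log d}.$$

**Corollary 7.2.** *Let $d\ge3$.*

*(i) For $n\ge36d^2$, learning unions of two disjoint rectangles by unions of two rectangles requires $\Omega(d^3\log n/\log d)$ queries, and $O(d^3\log n)$ queries suffice.*

*(ii) For every $\varepsilon>0$ there is a constant $A$ such that, for $2\le k\le s<3k/2$ and $n\ge(kd)^A$,*
$$Q(k,s,d,n)=\Omega\!\left(\frac{k^{2-\varepsilon}d^3\log n}{(s-k+1)\log d}\right).$$

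**Proof of Corollary 7.2.** For (i), take $k=s=2$ and $h=1$, and use Corollary 3.2(i). For (ii), take $h=\lceil\frac\varepsilon2\log k\rceil$. Then $4^h\le4k^\varepsilon$ and $k^{1/h}\le2^{2/\varepsilon}$, so the condition on $n$ is polynomial in $kd$. □

Part (ii) shows that a learner with $k$ rectangles cannot lower the exponent of $k$ or of $d$ by accepting a higher power of $\log n$.

**Proof of Theorem 7.1.** Put
$$K=\lceil s/2\rceil,\quad k'=k-K,\quad s'=s-K,\quad n'=n-2K,\quad d_0=\lfloor d/2\rfloor,\quad d'=d-d_0+1 .$$
Then $k/6<k'\le k/2$, $k'\le s'\le5k'$, $s'-k'=s-k$, $3\le d'\le d$ and $n'\ge n/2$. So Theorem 6.1 applies to $(k',s',d',n')$. Let $\mathcal A$ be its adversary and $L$ its length. It suffices to construct an adversary of length $d_0L$.

Write points as $(u_1,\dots,u_{d_0},y)$, where $y$ has $d'-1$ coordinates. Call the values $0,2,\dots,2K-2$ *full*, the values $1,3,\dots,2K-1$ *empty*, and the values from $2K$ on *working*. For $e\in[1,d_0]$ and a target $C$ of $\mathcal A$, define
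$$C^{(e)}=\{(u,y): u_e\text{ is full}\}\ \cup\ \{(u,y):(u_e-2K,\,y)\in C\}.$$
This concept belongs to $DDU(e,k,d,n)$.

Keep a copy $\mathcal A_e$ of $\mathcal A$ for each $e$. Call $e$ *alive* until $\mathcal A_e$ has given $L$ answers. Each of our answers will agree with $C^{(e)}$ for every $e$ alive when the answer is chosen and every target $C$ that agrees with $\mathcal A_e$.

A rectangle is *narrow at $e$* if $e$ is alive and its $e$-th side contains no empty value. That side is then a single full value or consists of working values.

If a rectangle has a single full value as its side at some live dimension, *charge* it to exactly one such dimension. Call a live $e$ *saturated* if each of the $K$ full values is the $e$-th side of a rectangle charged to $e$. For each unsaturated live $e$, fix a full value $a_e$ that is not the $e$-th side of any rectangle charged to $e$.

Apply the first case that holds. Unspecified coordinates of a PCE are 0.

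**Case 1. Some rectangle is narrow nowhere.** It contains a point whose coordinate $u_e$ is empty for every live $e$. Return this point as an NCE.

**Case 2. No dimension is saturated.** Return as a PCE the point with $u_e=a_e$ for all live $e$. A charged rectangle misses it by the choice of the $a_e$. An uncharged rectangle has a side consisting of working values at some live dimension, so it also misses the point.

**Case 3. At least two dimensions are saturated.** Since $s\le2K$, every rectangle is charged. Return as a PCE the point with all $u_e=2K$ and $y=0$. It lies in no rectangle. It lies in every $C^{(e)}$, because every $C$ contains the origin.

**Case 4. Exactly one dimension $e$ is saturated.** Let $\mathcal R$ be the set of uncharged rectangles that are narrow only at $e$. Then $|\mathcal R|\le s-K=s'$. Project these rectangles by $(u,y)\mapsto(u_e-2K,y)$, intersect them with $[0,n'-1]^{d'}$, and give their union to $\mathcal A_e$. Let $(x,y)$ be its answer.

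If $(x,y)$ is an NCE, take a member of $\mathcal R$ whose projection contains it. This rectangle has a point with $u_e=x+2K$, the same $y$, and an empty value at every other live dimension. Return that point as an NCE.

If $(x,y)$ is a PCE, return as a PCE the point with $u_e=x+2K$, the same $y$, and $u_{e'}=a_{e'}$ for every other live $e'$. No rectangle contains this point:

- Members of $\mathcal R$ miss it because their projections miss $(x,y)$.
- Rectangles charged to $e$ miss it because $u_e$ is a working value.
- Rectangles charged to some $e'\ne e$ miss it by the choice of $a_{e'}$.
- Every remaining rectangle has a side of working values at some live $e'\ne e$, whereas $u_{e'}$ is full.

In both subcases, the label is the one required by $\mathcal A_e$ for $C^{(e)}$. For every other live $e'$, it is correct for all concepts $C^{(e')}$.

We can therefore answer as long as some dimension is alive, which is at least $d_0L$ times. Any dimension that was alive when the last answer was chosen provides a target that agrees with all answers. □

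## 8 Larger Hypotheses

Corollary 3.2(ii) removes one factor $d$ by using $2kd$ rectangles. We show that lowering the exponent of $d$ at all requires hypotheses larger than the target by a power of $d$.

**Theorem 8.1.** *There is an absolute constant $A_0$ with the following property. If $k\ge2$, $\rho\ge1$ is an integer, $d\ge 2$, $d\ge A_0\rho^3\log d$ and $n\ge\max(2k,d^2)$, then*
$$Q(k,\rho k,d,n)=\Omega\!\left(\frac{kd^3\log n}{\rho^6\log^3d}\right).$$

**Corollary 8.2.** *Fix $k\ge2$ and $\varepsilon>0$. No learner for $DDU(k,d,n)$ with hypotheses of $(k-1)(\log n+1)$ rectangles uses $O(d^{3-\varepsilon}\log^{O(1)}n)$ queries for all $d$ and $n$.*

**Proof of Corollary 8.2.** Take $n=d^2$ and $\rho=\lceil\log n+1\rceil$. For large $d$, Theorem 8.1 gives the lower bound $\Omega(kd^3/\log^8d)$. □

**Proof of Theorem 8.1.** Several dimensions may now be saturated at once. We give them separate coordinates by means of a cover-free family [EFF].

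Put $d_0=\lfloor d/2\rfloor$ and $B=\lceil27\rho^2\log d\rceil$. We need sets $P_1,\dots,P_{d_0}\subseteq[1,B]$ with the following property. For every $T\subseteq[1,d_0]$ of size at most $3\rho$ and every $e\in T$, some element of $P_e$ lies in no other $P_{e'}$ with $e'\in T$. We call such an element *private*.

To obtain the sets, put each element into each set independently with probability $1/(3\rho)$. For a given pair $(T,e)$, each element is private with probability at least $1/(9\rho)$. So the probability of failure is at most $d^{3\rho}\exp(-B/(9\rho))<1$.

Put $K=\lfloor k/2\rfloor\ge k/3$, $q=6\rho$ and $D=\lfloor d/(2B)\rfloor$. If $A_0$ is large enough, then $D\ge4q$. Write points as $(u_1,\dots,u_{d_0},y^1,\dots,y^B)$, where each $y^b$ has $D$ coordinates. Any remaining coordinates play no role.

The values $0,2,\dots,2K-2$ are *full*. The values $2K,2K+2,\dots,4K-2$ are *working*. All other values are *empty*. The targets for dimension $e$ are
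$$\{u_e\text{ is full}\}\ \cup\bigcup_{j\text{ working}}\{u_e=j\text{ and }y^b\le c_{e,j,b}\text{ for all }b\in P_e\}.$$
They belong to $DDU(e,k,d,n)$.

Each vector $c_{e,j,b}$ is determined by its own copy of the procedure of Lemma 4.1, with $M=n$. Each copy lasts $v=\Omega(D^2\log n/(\rho\log d))$ rounds. A pair $(e,j)$ is *spent* when one of its procedures has ended. Dimension $e$ is *alive* while fewer than $K/2$ of its pairs are spent.

Define narrow and charged rectangles, saturated dimensions and the values $a_e$ as in Section 7, and handle Case 1 in the same way. We may then assume that every rectangle is narrow somewhere. A narrow side is now a single value.

The set $T$ of saturated dimensions has at most $\rho k/K\le3\rho$ elements. For each $e\in T$, choose a private $b_e\in P_e$. By averaging, we can also choose an unspent pair $(e,j_e)$ such that at most $2\rho k/K\le q$ rectangles have $e$-th side $\{j_e\}$. Let $N_e$ be the corner currently announced by the procedure $(e,j_e,b_e)$.

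Call a rectangle *relevant* if, at every $e$ where it is narrow, we have $e\in T$ and its side is $\{j_e\}$. There are two cases.

**(a)** Suppose some relevant rectangle contains $N_e$ in its projection on $y^{b_e}$ for every $e$ where it is narrow. The $b_e$ are distinct. So the rectangle has a point with $y^{b_e}=N_e$ for these $e$ and with an empty value at every other live dimension. Return it as an NCE. Since $N_e\not\le c_{e,j_e,b_e}$, this label is correct for every live dimension.

**(b)** Otherwise, for each relevant rectangle choose a dimension $e$ where it is narrow and a coordinate $f$ of $y^{b_e}$ whose side misses $(N_e)_f$. Put $f$ into a set $F_e$. Then $|F_e|\le q$. For each $e\in T$, give $F_e$ to the procedure $(e,j_e,b_e)$. Return as a PCE the point with
$$u_e=j_e\ \text{ and }\ y^{b_e}=N_e|_{F_e}\quad(e\in T),\qquad u_e=a_e\quad(e\text{ alive},\ e\notin T),$$
and with all other coordinates 0.

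Relevant rectangles miss this point by the choice of the $F_e$. Charged rectangles miss it as in Section 7. Any other rectangle has, at some live dimension $e$, a single working value different from $u_e$ as its side, so it misses the point too.

The label is correct for a live $e\notin T$ because $u_e$ is full. It is correct for $e\in T$ because $N_e|_{F_e}\le c_{e,j_e,b_e}$ and, by privacy, $y^b=0$ for all other $b\in P_e$.

Thus we can answer while some dimension is alive. Take a dimension that was alive when the last answer was chosen, and complete its procedures arbitrarily. This gives a target that agrees with all answers.

Each answer uses at most $3\rho$ rounds of the procedures, and at least $d_0Kv/2$ rounds are used before every dimension has died. Since $D=\Omega(d/(\rho^2\log d))$, the number of answers is at least
$$\frac{d_0Kv}{6\rho}=\Omega\!\left(\frac{kd^3\log n}{\rho^6\log^3d}\right).\qquad\square$$

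We do not know the exact dependence on $\rho$ between Theorem 8.1 and Corollary 3.2(ii).
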